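# How Joint Must Discretization Be? Tight Bounds on the Cost of Coordinating Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic imputation usually ends by turning each person's class probabilities into one label. Dong, Schein, Wang and Garg showed that labeling people independently is suboptimal when the label counts should match the summed probabilities, and proposed optimizing all labels jointly. We determine *how much* jointness is needed, measured by the average number of records that must be read to compute a label. With $N$ records and a fixed number of classes, matching the counts to within $\Delta$ people while losing at most $\varepsilon$ accuracy takes
$$\Theta\big(1/\varepsilon+\log(N/\Delta^2)\big)$$
reads per label in the worst case. If the scores have a density bounded above and below, $1/\varepsilon$ becomes $1/\sqrt\varepsilon$.

The logarithmic lower bound holds for every classifier that is neither constant nor perfect, even with adaptive reads, shared randomness and full knowledge of the score distribution. In particular, rounding $N$ numbers while preserving their sum requires $\Omega(N\log N)$ reads. The upper bounds come from a *tournament* rule. We also find the tight dependence of the count-matching cost on the number of classes, for rules that never assign a label of probability zero.

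## 1 Introduction

Audits of lending, policing and voting often rely on imputed race and ethnicity. A model gives each person $i$ a vector $q_i$ of class probabilities, and a *discretization rule* converts it to a label $\hat y_i$. Dong et al. (2024) showed that this last step matters. In a commercial voter file, choosing the most likely class undercounts African-American voters in North Carolina by 28.2%, and 11.9 points of this are due to discretization. Their remedy is to choose the most accurate labeling whose class counts equal the *aggregate posterior* $\sum_i q_i$.

Their theory separates *independent* rules, in which a label depends only on its own record, from *joint* rules, in which it may depend on all $N$ records. They show that argmax is the only Pareto optimal independent rule. The argument uses datasets whose probability can be exponentially small in $N$, and does not address rules between the two extremes. Yet the rules they run lie in between: one optimizes batches of about 10,000 records, and another learns thresholds from one such batch.

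We ask how many other people a label must depend on for the file to be both accurate and faithful. We answer this up to constant factors (Theorem 1), and find that the two goals have very different prices. Halving the count error takes a constant number of additional reads per label. Halving the accuracy loss multiplies the number of reads by a constant.

| Rule | Reads per label | Count error | Accuracy loss |
|---|---|---|---|
| Independent thresholds, distribution known | $1$ | $O(\sqrt N)$ | $\le 0$ |
| Batches of size $d$ | $d$ | $O(\sqrt{N/d})$ | $O(1/d)$ |
| Tournament (this paper) | $O(d)$ on average | $O(2^{-d}\sqrt N+1)$ | $O(1/d^2)$ |

*Table 1: Guarantees when the scores have a density bounded above and below, for $d\le\sqrt N$. Theorem 1 gives lower bounds matching the last row.*

In Theorem 2, we prove lower bounds for every classifier other than a constant or perfect one. The obstruction is that counts are integers and scores are not. We show that it reappears at each of about $\log(N/\Delta^2)$ scales, and that a rule must pay for it at each one. In Theorem 3, we show that a tournament among the people closest to a decision boundary attains the bounds. Theorem 4 treats granular categories.

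The results suggest three lessons for designing a rule.

1. If every label has the same hard limit on reads, batching already has the best possible root-mean-square count error, up to a constant factor.
2. Without such a limit, effort should be spent unevenly. Letting a few labels depend on many records reduces the count error exponentially.
3. Good thresholds do not remove the need to coordinate. The lower bounds hold when the score distribution is known exactly.

### 1.1 Methods summary

There are $K\ge2$ classes. Each record $i\in[N]$ has a *score* $q_i$ in the probability simplex, whose vertices are $\mathbf e_1,\dots,\mathbf e_K$. As in the decision-making analysis of Dong et al., the scores are Bayes optimal, so label $y$ is correct for record $i$ with probability $q_i(y)$.

#### 1.1.1 Decision desiderata

**(1) Fidelity.** Let $r=\sum_i(\mathbf e_{\hat y_i}-q_i)$. The **count error** of a rule is $\mathbb E\|r\|_1$. This is $-N$ times its expected fidelity to the aggregate posterior.

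**(2) Accuracy.** The benchmark is
$$\mathrm{OPT}=\frac1N\max\Big\{\sum_i\langle z_i,q_i\rangle:\ z_i\text{ probability vectors},\ \sum_i z_i=\sum_i q_i\Big\}.\tag{1}$$
Up to rounding, this is aggregate posterior matching on the whole file. The **loss** of a rule is $\mathbb E[\mathrm{OPT}-\frac1N\sum_i q_i(\hat y_i)]$.

**(3) Coordination.** If computing $\hat y_i$ reads $T_i$ scores, the **cost** of the rule is $\frac1N\sum_i\mathbb E\,T_i$.

#### 1.1.2 Overview of decision rules

**Independent rules**, such as argmax and Thompson sampling, have cost 1.

**Batching** solves (1) on random batches of size $b$ and samples each label from its $z_i$. It has cost at most $b$.

**Data-driven thresholding**, trained on $b$ records of the file, has cost at most $b+1$.

**The tournament** solves (1) on blocks of size $1,2,4,\dots$. After each round it fixes the labels that are far from a decision boundary. Only the remaining records go on to read the next, larger block. Section 4 gives the details.

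## 2 Theoretical characterization of coordination in joint decision-making

Proofs are in Appendix B. Logarithms are natural unless a base is shown.

### 2.1 Formal definitions

A **rule** consists of a random seed, independent of the scores, and one procedure for each record. Procedure $i$ knows $N$, $i$ and the seed. It reads $q_i$, then reads further distinct scores of its choice, and outputs $\hat y_i$. Each choice may depend on everything it has read. The procedures do not communicate, and their computation is unrestricted. Every joint rule has such an implementation with $T_i=N$.

In the **worst-case** setting, bounds on cost, loss and count error must hold for every list of scores, in expectation over the seed. In the **distributional** setting, the scores are i.i.d. from a distribution $F$, expectations include the scores, and the rule may depend on $F$. We call $F$ **regular** if it has a density on the simplex that is bounded above and below by positive constants.

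Let $d^*(\varepsilon,\Delta)$ and $d^*_F(\varepsilon,\Delta)$ be the infimum cost, in the two settings, of a rule with loss at most $\varepsilon$ and count error at most $\Delta$.

### 2.2 Theoretical results: Accuracy, fidelity and coordination

**Theorem 1.** *Fidelity has a logarithmic price and accuracy has a polynomial price. There are constants $c,C>0$ such that the following hold whenever $K\le\Delta\le c\sqrt N$.*

*(i) For $C/\sqrt N\le\varepsilon\le1$,*
$$d^*(\varepsilon,\Delta)=\Theta\Big(\frac1\varepsilon+\log\frac N{\Delta^2}\Big).$$

*(ii) For regular $F$ and $C\Delta/N\le\varepsilon\le1$,*
$$d^*_F(\varepsilon,\Delta)=\Theta\Big(\frac1{\sqrt\varepsilon}+\log\frac N{\Delta^2}\Big).$$

*All constants, including $c$ and $C$, depend only on $K$ in (i) and only on $F$ in (ii).*

Thompson sampling has count error $O(\sqrt N)$. The theorem therefore covers every target from a constant-factor improvement on it down to an error of $K$ people.

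We can also state the trade-off for the objective of Dong et al., $O^\gamma=\gamma\,\mathrm{ACC}+(1-\gamma)\,\mathrm{FID}$. Here $\mathrm{ACC}$ is expected accuracy and $\mathrm{FID}=-\mathbb E\|r\|_1/N$.

**Corollary 1.** *Fix a regular $F$ and $\gamma\in(0,\frac12]$. There is $c>0$ such that, for large $N$ and $1\le d\le c\sqrt N$, the best value of $O^\gamma$ at cost at most $d$ falls short of the best value over all joint rules by*
$$\Theta\big(\min\{N^{-1/2},\,d^{-2}\}\big).$$

So coordination improves on independent rules by only a constant factor until labels read about $N^{1/4}$ records. At about $\sqrt N$ reads, the remaining gap is worth a bounded number of people.

### 2.3 Results: Lower bounds for every informative, imperfect classifier

Define
$$\kappa(F)=\max_y\ \min_{a\in\mathbb R}\ \mathbb E_{q\sim F}\,\mathrm{dist}\big(q(y)-a,\ \mathbb Z\big).$$
This vanishes only if every coordinate of $q$ is almost surely constant modulo 1. In that case, if some coordinate is a constant in $(0,1)$, then no coordinate can equal 1, and $q$ is constant. Otherwise $q$ is almost surely a vertex. Thus $\kappa>0$ except in the no-information and perfect-information regimes, the two extremes in Theorem 1 of Dong et al.

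**Theorem 2.** *Let the scores be i.i.d. from $F$ with $\kappa=\kappa(F)>0$. Consider any rule with cost $d$ and count error at most $\Delta$.*

*(i) The cost satisfies*
$$d\ \ge\ \frac{\kappa}{72}\,\log\frac{\kappa^2N}{64\Delta^2}.$$

*(ii) Suppose $\Delta\le\kappa\sqrt N/8$. For any function $h$ from scores to labels, let $\eta=\frac1N\sum_i\Pr(\hat y_i\ne h(q_i))$. Then $\eta d\ge\kappa^2/44$.*

*(iii) If every procedure always reads at most $b$ scores, then $\mathbb E\|r\|_1^2\ge\kappa^2N/b$.*

To prove part (i), we leave a random fraction $p$ of the scores free and fix the rest. Procedures that read only one free score respond to it in whole people, so they cannot cancel its fractional effect on the target. Procedures that read $t\ge2$ free scores can help, but each contributes only $O(\sqrt t)$. This yields
$$\frac{\kappa pN}{24}\ \le\ \sum_i\mathbb E\min\big\{(pT_i)^2,\sqrt{pT_i}\big\}\qquad\text{for }\ \frac{64\Delta^2}{\kappa^2N}\le p\le1.\tag{2}$$
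A procedure that reads $T$ scores contributes efficiently only near $p=1/T$. Adding over scales gives the logarithm.

Part (ii) is the source of the accuracy term. An accurate rule can move only a few people away from the best thresholds, and these people must then read many records. Part (iii) is matched by batching, for which $\mathbb E\|r\|_1^2\le K^2\lceil N/b\rceil$.

### 2.4 Results: Tournaments versus batches

The tournament has two integer parameters, $0\le L\le H\le\lceil\log_2N\rceil$. The first controls accuracy and the second controls fidelity. It does not use $F$.

**Theorem 3.** *The tournament has the following guarantees.*

*(i) On every run, $\frac1N\sum_iT_i=O(K^{7/2}2^{L/2}+KH)$.*

*(ii) For every list of scores, $\mathbb E\|r\|_1^2\le K^2\lceil N/2^H\rceil$.*

*(iii) For every list of scores, the loss is at most $3\sqrt{2K/2^L}$. For regular $F$, it is $O_F(2^{-L})$.*

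For fixed $K$, the rule has the accuracy guarantee of batches of size $2^L$ and the fidelity guarantee of batches of size $2^H$. It pays only the square root of the first size plus the logarithm of the second.

The difficulty is that labels fixed in a small block cannot be revised later. We show that, in a block of $n$ records, keeping somewhat more than $\sqrt n$ of them open usually suffices to reach the optimum of every larger block up to size $2^L$.

### 2.5 Results: Granular categories

Call a rule **supported** if it always has $q_i(\hat y_i)>0$. Argmax, Thompson sampling and top-$k$ sampling are supported. Thompson sampling has count error at most $\sqrt{KN}$.

**Theorem 4.** *The price of fidelity grows linearly with the number of classes. For $K\le\Delta\le c\sqrt{KN}$, the least worst-case cost of a supported rule with count error at most $\Delta$ is*
$$\Theta\Big(K\log\frac{KN}{\Delta^2}\Big).$$
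*Here $c>0$ and the implied constants are absolute.*

## 3 Discussion

Independent and joint rules are the ends of a continuum, and Theorem 1 gives the trade-off along it. Matching counts needs an amount of coordination that grows without bound, but only logarithmically. When the accuracy target is demanding, most of the cost comes from choosing *which* people receive the adjusted labels.

The results apply county by county to county-conditional matching with known county membership. For the upper bound, run one tournament per county. For the lower bound, treat the scores in other counties as part of the seed.

**Limitations and extensions.** Our cost measures how much labels depend on other records. It is not the running time of a central solver, which can solve (1) efficiently. Thresholds computed from the whole file count as depending on the whole file. Theorem 2(i) survives, with different constants, if a fixed half of the file is shown to every procedure for free: in the proof, draw the free scores from the other half. We have not determined the trade-off when a party that sees the entire file may broadcast a short message.

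Fidelity here is to the aggregate posterior. The true counts also differ from it through miscalibration and sampling noise. We have not optimized the dependence on $K$ in the accuracy term, and our proof of Theorem 4 needs the rule to be supported.

## 4 Methodological Details

**Matching solutions.** Given a set of records and a nonnegative quota vector $u$ whose entries sum to the number of records, the *matching solution* maximizes $\sum_i\langle z_i,q_i\rangle$ over probability vectors with $\sum_iz_i=u$. We break ties lexicographically, by using objective coefficients $v_i(y)=q_i(y)+\delta^{Ki+y}$ for an infinitesimal $\delta>0$.

The solution is then unique. Its restriction to any subset of the records is the matching solution for that subset's own totals. It is a vertex of a transportation polytope, so its support is a forest in the bipartite graph of records and classes. Hence at most $K-1$ records are *fractional*, that is, split between classes.

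**The tournament.** The seed puts the records in a uniformly random order. The *blocks of level $\ell$* are the consecutive runs of $2^\ell$ records, the last of which may be shorter. Set
$$s_\ell=\Big\lceil K\sqrt{2^{\ell+1}\big(K+5(L-\ell)\big)}\Big\rceil\quad(\ell<L),\qquad s_\ell=0\quad(\ell\ge L).$$
Initially $z_i=q_i$ and every record is *active*. For $\ell=0,\dots,H$, do the following in each block of level $\ell$.

1. **Re-optimize.** Replace the vectors $z_i$ of the active records by their matching solution, with quota equal to their current sum.
2. **Freeze.** Keep the fractional records active. For each ordered pair of classes $y\ne w$, also keep the $s_\ell$ active records with $z_i=\mathbf e_y$ that have the smallest $v_i(y)-v_i(w)$, or all of them if there are fewer. Freeze every other active record at its current label.

After level $H$, each active record draws its label from $z_i$, independently. Each processed block $B$ satisfies $\sum_Bz_i=\sum_Bq_i$ at the end of its round.

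To compute its own label, a record that is still active at level $\ell$ reads its level-$\ell$ block and replays the steps inside it. It stops when it is frozen.

## A Extended Related Work

*Dependent rounding.* Pivotal sampling (Deville and Tillé, 1998) and dependent rounding (Srinivasan, 2001; Gandhi et al., 2006) preserve a sum by repeatedly combining fractional entries. Bairaktari et al. (2020) use such rounding for fair selection. The levels of our tournament above $L$ follow the same pattern. For two classes and no accuracy requirement, an $O(\log N)$ average cost is implicit in pivotal sampling on a balanced tree. Fallahian (2026) reduces count error by coupling categorical draws within blocks of fixed size.

*Local computation.* Our rules are local computation algorithms with a shared seed (Rubinfeld et al., 2011; Alon et al., 2012), with cost averaged over outputs as in Yoshida et al. (2009). Canonne et al. (2025) study a single global constraint, knapsack, in this model, with multiplicative approximation guarantees.

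*Techniques.* Lemma 1(c) is a variant of the inequality of O'Donnell and Servedio (2007), which bounds the sum of a decision tree's linear Fourier coefficients by the square root of its depth. Our test function is an imaginary Riesz product, as in Salem and Zygmund (1947). Obtaining a logarithm by charging reads to separate scales is familiar from Pătraşcu and Demaine (2006).

Keeping a window around a sample threshold goes back to selection algorithms (Floyd and Rivest, 1975; Munro and Paterson, 1980). An expected cost of order $1/\varepsilon$ also arises for Bernoulli factories (Huber, 2016). Lemma 2 is a standard sensitivity bound for transportation problems; see Ball and Kattwinkel (2023). Lemma 4(ii) parallels the average-case analysis of knapsack (Lueker, 1998).

*Our contribution to this literature.* To our knowledge, the $\Omega(N\log N)$ lower bound for sum-preserving rounding is new, as are the tight trade-offs in Theorems 1 and 4.

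## B Theoretical analysis

### B.1 Proof of Theorem 2

Let $y$ attain the maximum in the definition of $\kappa$. Write $f_i=\mathbf 1[\hat y_i=y]$, so that $r_y=\sum_if_i-\sum_jq_j(y)$.

**Lemma 1.** *Fix the seed, a set $J$ of $n\ge1$ records, and the scores outside $J$. For $j\in J$, let $g_j$ be a bounded integer-valued function of $q_j$. There is a function $\psi$ of the scores in $J$ with the following properties.*

*(a) $\mathbb E\psi=0$ and $|\psi|\le\sqrt{en}$.*

*(b) $\mathbb E[(g_j-q_j(y))\psi]\ge\kappa/2$ for every $j\in J$.*

*(c) For any procedure, let $t$ be the number of scores in $J$ that it reads, and let $M$ be the conditional expectation of $\psi$ given everything it reads. Then*
$$\mathbb EM^2\le e\,\mathbb Et,\qquad\mathbb E\big[|M|\,\mathbf 1[t\ge2]\big]\le6\,\mathbb E\big[\sqrt t\,\mathbf 1[t\ge2]\big].$$

*Proof.* Let $X_j=g_j-q_j(y)$, $S_j=\operatorname{sign}(X_j-\mathbb EX_j)$ and $\zeta_j=(S_j-\mathbb ES_j)/2$. The $\zeta_j$ are independent, have mean zero and lie in $[-1,1]$. Since $g_j$ is an integer,
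$$\mathbb E[X_j\zeta_j]=\tfrac12\mathbb E|X_j-\mathbb EX_j|\ge\tfrac12\,\mathbb E\,\mathrm{dist}\big(q_j(y)+\mathbb EX_j,\mathbb Z\big)\ge\kappa/2.$$
With $\iota=\sqrt{-1}$, define
$$\psi=\sqrt n\ \operatorname{Im}\prod_{j\in J}\Big(1+\frac{\iota\zeta_j}{\sqrt n}\Big).$$
Every partial product has modulus at most $(1+1/n)^{n/2}\le\sqrt e$. Independence gives $\mathbb E\psi=0$ and $\mathbb E[X_j\psi]=\mathbb E[X_j\zeta_j]$. This proves (a) and (b).

For (c), let $Z_m$ be the product of the factors for the first $m$ scores read from $J$. Unread factors have conditional mean 1, so $M=\sqrt n\operatorname{Im}Z_t$. Thus $M=\sum_{m\ge1}\xi_m$, where $\xi_m=\zeta_j\operatorname{Re}Z_{m-1}$ if the $m$th read from $J$ is record $j$, and $\xi_m=0$ if $t<m$. The event $\{t\ge m\}$ is determined by the first $m-1$ such reads. The $\xi_m$ are therefore martingale differences bounded by $\sqrt e$, which gives the first inequality.

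For the second, the sum of $\xi_m$ over $2^k\le m<2^{k+1}$ vanishes unless $t\ge2^k$. Conditional on that event, its second moment is at most $e2^k$. Bounding $|\xi_1|$ by $\sqrt e$, we get
$$\mathbb E\big[|M|\mathbf 1[t\ge2]\big]\le\sqrt e\Big(\Pr(t\ge2)+\sum_{k\ge1}2^{k/2}\Pr(t\ge2^k)\Big)\le\frac{\sqrt e}{1-2^{-1/2}}\,\mathbb E\big[\sqrt t\,\mathbf 1[t\ge2]\big].$$
The constant is less than 6. ∎

**Proof for Part (i).** Fix the seed, $J$ and the scores outside $J$. Let $t_i$ be the number of scores in $J$ read by procedure $i$. The fixed data determine whether it reads any score in $J$, and if so which one it reads first. That score determines whether it reads a second one, and determines its output if it does not. So $f_i\mathbf 1[t_i\le1]$ is a $\{0,1\}$-valued function of at most one score in $J$. Collecting these functions by record gives
$$r_y=\text{constant}+\sum_{j\in J}\big(g_j-q_j(y)\big)+\sum_if_i\mathbf 1[t_i\ge2],$$
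with $g_j$ as in Lemma 1.

Multiply by $\psi$ and take expectations. Each term of the last sum is determined by what its procedure reads, so $\psi$ can be replaced there by the corresponding $M$. Lemma 1 gives
$$\frac{\kappa n}2\le\sqrt{en}\;\mathbb E|r_y|+6\sum_i\mathbb E\big[\sqrt{t_i}\,\mathbf 1[t_i\ge2]\big].$$
After averaging over the seed and the scores outside $J$, we may replace $\mathbb E|r_y|$ by $\Delta$. The resulting inequality holds for every $J$, including the empty set.

Now include each record in $J$ with probability $p$, independently of everything else. The rule does not depend on $J$. Given the scores and the seed, $t_i$ is therefore $\mathrm{Binomial}(T_i,p)$. By Jensen's inequality and the bound $\sqrt t\,\mathbf 1[t\ge2]\le t(t-1)$, the conditional mean of $\sqrt{t_i}\,\mathbf 1[t_i\ge2]$ is at most $\phi(pT_i)$, where $\phi(u)=\min\{u^2,\sqrt u\}$. Hence
$$\frac{\kappa pN}2\le\sqrt{epN}\,\Delta+6\sum_i\mathbb E\,\phi(pT_i).$$

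Let $p_0=64\Delta^2/(\kappa^2N)$. If $p_0\ge1$ there is nothing to prove. For $p\ge p_0$, the first term on the right is at most $\kappa pN/4$, which proves (2). Divide (2) by $p^2$ and integrate over $[p_0,1]$. Since $\int_0^\infty\phi(pT)p^{-2}\,dp=3T$,
$$\frac{\kappa N}{24}\log\frac1{p_0}\le3\sum_i\mathbb ET_i=3Nd.$$

**Proof for Part (ii).** Apply Lemma 1 with $J=[N]$ and $g_j=\mathbf 1[h(q_j)=y]$, and write
$$r_y=\sum_j\big(g_j-q_j(y)\big)+\sum_i(f_i-g_i).$$
The term $f_i-g_i$ is determined by what procedure $i$ reads, and $|f_i-g_i|\le\mathbf 1[\hat y_i\ne h(q_i)]$. Multiply by $\psi$, take expectations over the scores and the seed, and apply Cauchy–Schwarz twice:
$$\frac{\kappa N}2\le\sqrt{eN}\,\Delta+\sum_i\sqrt{e\Pr(\hat y_i\ne h(q_i))\,\mathbb ET_i}\le\frac{\kappa N}4+N\sqrt{e\eta d}.$$
So $\eta d\ge\kappa^2/(16e)\ge\kappa^2/44$.

**Proof for Part (iii).** Fix the seed. Splitting each $f_i$ according to the sequence of records it reads shows that $r_y$ is a sum of functions of at most $b$ scores each. Its orthogonal decomposition $r_y=\sum_Sr^S$ (Efron and Stein, 1981) therefore has only terms with $|S|\le b$. Let $\operatorname{Var}_j$ denote variance over $q_j$ alone. Then
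$$\sum_j\mathbb E\operatorname{Var}_j(r_y)=\sum_S|S|\,\mathbb E(r^S)^2\le b\,\mathbb Er_y^2.$$
With the other scores fixed, $r_y$ is a constant plus an integer minus $q_j(y)$. Its mean absolute deviation is thus at least $\kappa$, and $\operatorname{Var}_j(r_y)\ge\kappa^2$. Averaging over the seed completes the proof. ∎

### B.2 Proof of Theorem 3

For a set $B$ of records, let $z^B$ be its matching solution with quota $\sum_Bq_i$. Each level $\ell\le H$ has at most $2N/2^\ell$ blocks.

We use the following concentration bound. Let $G$ be a sum of $n$ vectors in $\mathbb R^K$ of $\ell_1$ norm at most 2, drawn either i.i.d. with mean zero or without replacement from a population with mean zero. Hoeffding's inequality (1963) covers both cases. Applied to the $2^K$ signed sums of coordinates, it gives
$$\Pr(\|G\|_1>x)\le2^Ke^{-x^2/(8n)}.\tag{3}$$

**Proof for Part (i).** At most $2(K^2s_{\ell-1}+K)$ active records enter a block of level $\ell\ge1$, and each reads at most $2^\ell$ scores. Hence
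$$\frac1N\sum_iT_i\le1+\sum_{\ell=1}^H\min\big\{2^\ell,\ 4(K^2s_{\ell-1}+K)\big\}.\tag{4}$$
The claim follows from $\sum_{\ell<L}s_\ell=O(K^{3/2}2^{L/2})$.

**Proof for Part (ii).** Before the final draws, $\sum_iz_i=\sum_iq_i$ and at most $(K-1)\lceil N/2^H\rceil$ records are fractional. Given $z$, the vector $r$ is the sum of their independent, mean-zero rounding errors. Each has expected squared $\ell_2$ norm at most 1. Now use $\|r\|_1^2\le K\|r\|_2^2$.

**Proof for Part (iii).** We first show that freezing rarely blocks a later optimum.

**Lemma 2.** *If $z$ and $z'$ are matching solutions on the same records with quotas $u$ and $u'$, then $\sum_i\|z_i-z_i'\|_1\le K\|u-u'\|_1$.*

*Proof.* Write each $z_i'-z_i$ as transfers from the classes where it is negative to those where it is positive. These have total mass $\frac12\|z_i-z_i'\|_1$. Together, the transfers form a flow on the classes.

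A directed cycle in this flow would give a nonzero perturbation $\xi$ such that $z+\xi$ is feasible for $u$ and $z'-\xi$ is feasible for $u'$. By uniqueness, both changes would strictly lower the perturbed objective. This is impossible because the two changes sum to zero. So the flow is acyclic, and it decomposes into paths with fewer than $K$ edges and total mass $\frac12\|u-u'\|_1$. ∎

Call a block $B'$ of level $\ell<L$ **bad** if some block $B\supseteq B'$ with level in $\{\ell+1,\dots,L\}$ satisfies
$$\Big\|\sum_{i\in B'}(z_i^B-q_i)\Big\|_1>2s_\ell/K.$$

**Lemma 3.** *If a block $B$ of level at most $L$ contains no bad block of lower level, then $z=z^B$ on $B$ after $B$ is re-optimized.*

*Proof.* We use induction on the level. It suffices to show that all records already frozen in $B$ agree with $z^B$, since re-optimizing the others then recovers $z^B$.

Suppose record $i$ was frozen with label $y$ in a lower block $B'$ of level $\ell$, but $z_i^B(w)>0$ for some $w\ne y$. By induction, the solution in $B'$ was $z^{B'}$. Since $i$ was not kept, $s_\ell$ other records $j\in B'$ have $z_j^{B'}=\mathbf e_y$ and
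$$v_j(y)-v_j(w)\le v_i(y)-v_i(w).$$
Each of them has $z_j^B(y)=0$. Otherwise we could move a little mass from $y$ to $w$ in $z^B_j$, and from $w$ to $y$ in $z^B_i$, without lowering the objective, contradicting uniqueness.

So $z^B$ and $z^{B'}$ differ on $B'$ by more than $2s_\ell$ in total $\ell_1$ distance. Both are matching solutions on $B'$, so Lemma 2 shows that $B'$ is bad, a contradiction. ∎

Next we account for accuracy using prices. For $\lambda\in[-\frac12,\frac12]^K$, let $m(q)=\max_y(q(y)+\lambda_y)$. Define the **slack** of record $i$ at a probability vector $z$ by
$$\sigma_i(z)=m(q_i)-\langle z,q_i+\lambda\rangle\in[0,2].$$
Then
$$\sum_i\langle z_i,q_i\rangle=\sum_i\big(m(q_i)-\langle\lambda,q_i\rangle\big)-\sum_i\sigma_i(z_i)-\Big\langle\lambda,\sum_i(z_i-q_i)\Big\rangle.\tag{5}$$
For a fixed quota, maximizing accuracy is therefore the same as minimizing total slack. Let $R(B)$ be the total slack of $z^B$, and let $W=\sum_i\sigma_i(\mathbf e_{\hat y_i})$. By (5), every rule satisfies
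$$N\cdot\text{loss}=\mathbb EW-\mathbb ER([N])+\mathbb E\langle\lambda,r\rangle.\tag{6}$$

We will also use a simple bound. Suppose a solution $z$ on $B$ has zero slack and imbalance $G=\sum_B(z_i-q_i)$. Moving mass $\|G\|_1/2$ from overfull to underfull classes makes it feasible, so
$$R(B)\le\|G\|_1.\tag{7}$$

**Lemma 4.** *(i) For every list of scores, there is $\lambda$ such that $\mathbb ER(B)^2\le2Kn$ for a uniformly random set $B$ of any size $n$.*

*(ii) For regular $F$, there is $\lambda$ such that $\mathbb ER(B)^2=O_F(1)$ for a set $B$ of i.i.d. records of any size. Moreover, $h(q)=\arg\max_y(q(y)+\lambda_y)$ satisfies $\mathbb E\,\mathbf e_{h(q)}=\mathbb Eq$.*

*Proof.* Choose $\lambda\in\mathbb R^K$ to minimize the mean of $m(q)-\langle\lambda,q\rangle$, over the list or over $F$. Adding a constant to all prices leaves this mean unchanged. Raising a price that is below $\max_w\lambda_w-1$ to that value changes no $m(q)$, and so does not increase the mean. A minimizer therefore exists in $[-\frac12,\frac12]^K$.

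For (i), linear programming duality shows that $z^{[N]}$ has zero slack. Apply (7) with $G=\sum_B(z_i^{[N]}-q_i)$. The summands are sampled without replacement from a mean-zero population and have squared $\ell_2$ norm at most 2. Thus $\mathbb E\|G\|_1^2\le K\,\mathbb E\|G\|_2^2\le2Kn$.

For (ii), ties have probability zero, so the minimized function is differentiable. Its gradient $\mathbb E\,\mathbf e_{h(q)}-\mathbb Eq$ vanishes at $\lambda$. Each region $\{h=y\}$ thus has positive probability. The closures of these regions are full-dimensional convex polytopes that tile the simplex, so the graph joining regions that share a facet is connected. Fix a spanning tree of it. Since the density is bounded below, there is $a>0$ such that, for both orientations $(y,w)$ of each tree edge,
$$\Pr\big(h(q_i)=y,\ \sigma_i(\mathbf e_w)\le t\big)\ge at\qquad(0\le t\le1).\tag{8}$$

Let $n=|B|$ and $G=\sum_B(\mathbf e_{h(q_i)}-q_i)$. Fix $u\ge1$ and put $t=2Ku/(a\sqrt n)$. By (3), $\|G\|_1\le u\sqrt n$ except with probability $2^Ke^{-u^2/8}$. If $t>1$, then on this event (7) gives $R(B)\le u\sqrt n\le2Ku^2/a$.

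If $t\le1$, then for each oriented tree edge the number of records in the event (8) is binomial with mean at least $2Ku\sqrt n$. By a Chernoff bound, all these numbers are at least $Ku\sqrt n$ except with probability $2Ke^{-u/2}$. Cancel $G$ by a flow along the tree, which puts at most $u\sqrt n$ on each edge. Divide each edge's flow equally among its records. A record gives up at most $1/K$ on each of fewer than $K$ edges, so the result is feasible. Its slack is at most $Ku\sqrt n\cdot t=2K^2u^2/a$.

In both cases,
$$\Pr\big(R(B)>2K^2u^2/a\big)\le2^Ke^{-u^2/8}+2Ke^{-u/2}.$$
Integrating this tail proves (ii). ∎

We now finish Part (iii). By Lemma 4, every block of level at most $L$ has $\mathbb ER(B)^2\le\rho^2$, where $\rho=\sqrt{2K2^L}$ for a fixed list and $\rho=O_F(1)$ for regular $F$.

Fix the positions of a level-$L$ block $A$. For $1\le k\le L$, let $E_k$ be the event that $A$ contains a bad block of level $L-k$. Given the scores and the set of records in a block $B$, each of its sub-blocks is a uniformly random subset of its size, and $\sum_B(z_i^B-q_i)=0$. There are at most $2^k$ blocks of level $L-k$ in $A$, each with $k$ ancestors up to level $L$. By (3) and the choice of $s_\ell$,
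$$\Pr(E_k)\le k2^k\cdot2^Ke^{-K-5k}\le36^{-k}.$$

Let $E_0$ be the sure event, and consider the largest $k$ for which $E_k$ occurs. By Lemma 3, every block $B\subseteq A$ of level $L-k$ reaches slack $R(B)$. Re-optimization never increases total slack. By Cauchy–Schwarz, the expected slack in $A$ after level $L$ is therefore at most
$$\sum_{k=0}^L\ \sum_{\substack{B\subseteq A\\ \text{of level }L-k}}\mathbb E[\mathbf 1_{E_k}R(B)]\le\sum_{k\ge0}2^k6^{-k}\rho=\tfrac32\rho.$$

Higher levels do not increase the slack of the whole file, and the final draws preserve it in expectation. Summing over $A$ gives
$$\mathbb EW\le3\rho N/2^L.\tag{9}$$
Since $\mathbb Er=0$ and $R([N])\ge0$, equation (6) bounds the loss by $3\rho/2^L$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

**Upper bounds.** Take the smallest $L$ for which the relevant bound in Theorem 3(iii) is at most $\varepsilon$. For large enough $C$, the assumption on $\varepsilon$ ensures $L\le\lceil\log_2N\rceil$. Take the smallest $H\ge L$ with $K^2\lceil N/2^H\rceil\le\Delta^2$. Since $\Delta\ge K$, we have $H\le\lceil\log_2N\rceil$ and
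$$H\le\max\{L,\ \log_2(4K^2N/\Delta^2)\}.\tag{10}$$
Theorem 3 now gives both upper bounds.

**Lower bound for Part (i).** A worst-case guarantee also holds on average under any $F$. Let $F$ be uniform on the two scores $(\frac34,\frac14,0,\dots,0)$ and $(\frac14,\frac34,0,\dots,0)$, so that $\kappa=\frac14$. For small $c$, Theorem 2(i) gives $d=\Omega(\log(N/\Delta^2))$.

Take $\lambda=0$ and let $h$ be argmax. Each label that differs from $h$ has slack at least $\frac12$, so $\mathbb EW\ge\eta N/2$. By (7), $\mathbb ER([N])\le\sqrt N/2$. Equation (6) then gives $\eta\le2\varepsilon+N^{-1/2}\le3\varepsilon$. By Theorem 2(ii), $d=\Omega(1/\varepsilon)$.

**Lower bound for Part (ii).** A regular $F$ has $\kappa>0$, so Theorem 2(i) again gives the logarithmic term. Take $\lambda$ and $h$ from Lemma 4(ii). Since the density is bounded above, the probability that some $w\ne h(q_i)$ has $\sigma_i(\mathbf e_w)\le t$ is at most $C_Ft$. Hence $\eta\le C_Ft+\mathbb EW/(Nt)$ for all $t>0$. Taking $t=\eta/(2C_F)$ and using Theorem 2(ii), we find that every rule with count error at most $\kappa\sqrt N/8$ has
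$$\mathbb EW\ge\frac{N\eta^2}{4C_F}=\Omega_F(N/d^2).\tag{11}$$
On the other hand, (6) and Lemma 4(ii) give $\mathbb EW\le N\varepsilon+O_F(1)+\Delta/2=O_F(N\varepsilon)$. So $d=\Omega_F(1/\sqrt\varepsilon)$. ∎

**Proof of Corollary 1.** With the same $\lambda$, equation (5) gives $N\,O^\gamma=U-\Psi$, where $U$ does not depend on the rule and
$$\Psi=\mathbb E\big[\gamma W+\gamma\langle\lambda,r\rangle+(1-\gamma)\|r\|_1\big].$$
Since $\|\lambda\|_\infty\le\frac12$ and $\gamma\le\frac12$, we have $\Psi=\Theta_\gamma(\mathbb EW+\mathbb E\|r\|_1)$. Sampling labels from $z^{[N]}$ has $\Psi=O_F(1)$, so the infimum of $\Psi$ over all rules lies between 0 and $O_F(1)$.

A rule of cost at most $d$ either has count error above $\kappa\sqrt N/8$ or satisfies (11). Thus $\Psi=\Omega(\min\{\sqrt N,N/d^2\})$. For large $N$ and small $c$, this dominates the $O_F(1)$ term, which proves the lower bound.

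The independent rule $h$ has $W=0$ and $\Psi=O(\sqrt N)$. If $d\ge N^{1/4}$ and $N$ is large, a tournament with $H=\lceil\log_2N\rceil$ and a suitable $2^L=\Theta(d^2)$ has cost at most $d$. By (9) and Theorem 3(ii), it has $\Psi=O(N/d^2)$. ∎

### B.4 Proof of Theorem 4

**Upper bound.** Run the tournament with $L=0$, adding the constraints $z_i(y)=0$ whenever $q_i(y)=0$. Each program is feasible, since the current solution satisfies them. Its optimum is still a vertex of the transportation polytope, so (4) and Theorem 3(ii) still hold. Choose $H$ as in Section B.3. By (4) and (10), the cost is at most
$$1+\sum_{\ell=1}^H\min\{2^\ell,4K\}=O\big(K\log(KN/\Delta^2)\big).$$

**Lower bound.** For $K=2$, use Theorem 2(i). Otherwise put $k=K-1\ge2$, and let $q_j=\frac12(\mathbf e_{a_j}+\mathbf e_K)$ with $a_j$ i.i.d. uniform on $[k]$. Consider a supported rule with cost $d$ and count error at most $\Delta$. We extract a two-class problem for each $y\in[k]$.

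Generate the $a_j$ as follows. Put each record in a set $I$ independently with probability $2/k$. Draw a fair bit $x_j$ and a uniform $a_j'\in[k]\setminus\{y\}$. Set $a_j=y$ if $j\in I$ and $x_j=1$, and $a_j=a_j'$ otherwise. This gives the required distribution.

Condition on $I$, the $a_j'$ and the seed. Let $n=|I|$, and let $\beta$ be the conditional mean of $|r_y|$. Because the rule is supported, only records in $I$ with $x_j=1$ can receive label $y$. We obtain a rule on $I$ with classes "$y$" and "not $y$", and i.i.d. scores $(x_j/2,\,1-x_j/2)$. A record with $x_j=0$ stops after one read. A record with $x_j=1$ runs its original procedure and pays only for reads in $I$. This rule has count error $2\beta$, and its score distribution has $\kappa=\frac14$. By Theorem 2(i), its expected total number of reads is at least
$$\frac n{288}\log\frac n{4096\,\beta^2},\tag{12}$$
where the expression is taken to be 0 if $n=0$.

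Now remove the conditioning, and let $\bar n=\mathbb En=2N/k$. Each read after a procedure's first is of a fresh record, which lies in $I$ with probability $2/k$ whatever has been read before. The expected total number of paid reads is therefore at most
$$\bar n+\frac2k\sum_i\mathbb E\big[T_i\mathbf 1[a_i=y]\big].$$
Take $y$ uniform on $[k]$ as well. This bound averages to $\bar n(1+d/k)$, and $\mathbb E\beta\le\Delta/k$.

For small $c$, the assumption $K\le c\sqrt{KN}$ gives $\bar n\ge1$. The log-sum inequality and Jensen's inequality give
$$\mathbb E\Big[n\log\frac n\beta\Big]\ge\bar n\log\frac{\bar nk}\Delta,\qquad\mathbb E[n\log n]\le\bar n\log\frac{\mathbb En^2}{\bar n}\le\bar n\log(2\bar n).$$
Twice the first minus the second yields $\mathbb E[n\log(n/\beta^2)]\ge\bar n\log(kN/\Delta^2)$. Averaging (12), we conclude that
$$1+\frac dk\ \ge\ \frac1{288}\log\frac{kN}{4096\,\Delta^2}.$$
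For a small enough absolute constant $c$, this gives $d=\Omega(K\log(KN/\Delta^2))$. ∎
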